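# The Price of Threshold Invariance in Fair Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A score is *threshold-invariant* if every classifier obtained by adding class offsets to it and taking the argmax is group-fair. Xian and Zhao (2024) asked how post-processing can produce such a score that also explores the Pareto front of the per-class true positive rates. We show that in general no method can, and we determine the worst-case factor that must be lost.

With $L$ classes and fairness tolerance $\alpha$, the factor is $\Theta(\min\{\sqrt L,1/\alpha\})$ over criteria that constrain all output classes alike. With $m$ sensitive groups and any $\alpha\le L^{-4}$, it is $\tilde\Theta(\min\{m,\sqrt L\})$ for statistical parity, $\tilde\Theta(\sqrt L)$ for equalized odds, and $\Theta(L)$ for multiclass equal opportunity. Storing $e^{\sqrt L}$ scores in place of one improves these three rates by at most logarithmic factors. The lower bounds apply to arbitrary scores, including those built on fair representations, and post-processing attains all the upper bounds. Under exact fairness for the three standard criteria, post-processing also comes arbitrarily close to the best threshold-invariant score on every distribution.

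## 1 Introduction

The operating point of a classifier often changes after deployment, because error costs are revised or class frequencies shift. Without fairness constraints, this is easy to handle. One stores the log-probabilities of the classes and changes their thresholds, which yields an optimal classifier for every class weighting.

Group fairness complicates this practice. For a fixed objective, the LinearPost framework of Xian and Zhao (2024) computes an optimal fair classifier from the Bayes predictors of the label and the groups. It covers statistical parity (SP), equalized odds (EO) and equal opportunity (EOpp), for any number of classes, with or without the sensitive attribute at test time. Its guarantee is lost once the thresholds move. The authors close by asking for a post-processed score that remains fair at all thresholds and explores the Pareto front of the true positive rates (TPRs). They suggest that fair representation learning, an in-processing method, can provide such scores.

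The underlying question is whether fairness can be enforced once, before the operating point is known. For binary, attribute-aware SP it can (Gaucher et al., 2023). We show that for multiclass problems the loss can be almost total, however the score is produced. There are distributions on which every threshold-invariant score has vanishing accuracy under some class weighting, while a fair classifier fitted to that weighting is perfect. We also give post-processing algorithms that match our lower bounds.

Section 1.1 states the results and Section 1.2 discusses earlier work. Section 2 constructs the scores. Section 3 proves a matching lower bound at every tolerance, and Section 4 treats SP, EO and EOpp. The remaining proofs are in the appendices.

### 1.1 Preliminaries and Main Results

A problem is a distribution over inputs $X$, labels $Y\in[L]$ and group indicators $Z_k$, together with a finite collection $\mathcal C$ of constraints. Every class and group has positive probability. Following Xian and Zhao, a randomized classifier $h$ is **$\alpha$-fair** if

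$$|\Pr(h(X)=y\mid Z_k=1)-\Pr(h(X)=y\mid Z_{k'}=1)|\le\alpha\quad\text{for all }(y,\mathcal I)\in\mathcal C,\ k,k'\in\mathcal I .$$

For a sensitive attribute $A\in[m]$, the standard criteria compare the following quantities across $a$:

- SP compares $\Pr(h(X)=y\mid A=a)$, for all $y$.
- EO compares $\Pr(h(X)=y\mid A=a,Y=y')$, for all $y,y'$.
- Multiclass EOpp compares $\Pr(h(X)=y\mid A=a,Y=y)$, for all $y$.

The problem is *attribute-aware* if $X$ determines $A$. The constraints are **class-symmetric** if $(y,\mathcal I)\in\mathcal C$ implies $(y',\mathcal I)\in\mathcal C$ for all $y'$. This includes SP, EO, their versions with overlapping groups, and conditional SP (parity within each of several strata). It excludes EOpp.

Write $t_y(h)=\Pr(h(X)=y\mid Y=y)$. The set $\mathcal T_\alpha$ of TPR vectors of $\alpha$-fair classifiers is convex and compact. For class weights $\lambda\ge0$, let $\mathrm{OPT}(\lambda)=\max_{t\in\mathcal T_\alpha}\lambda\cdot t$.

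A *score* is a randomized map $S:\mathcal X\to\mathbb R^L$. At threshold $\theta$ it gives the classifier

$$h_\theta(x)=\arg\max_y\,(S_y(x)+\theta_y),$$

with ties going to the smallest index. Some, but not all, entries of $\theta$ may be $-\infty$; such thresholds are limits of finite ones. Setting entries to $-\infty$ never lowers the TPRs of the remaining classes.

**Definition 1 (Price of Invariance).** A score is *$\alpha$-invariant* if $h_\theta$ is $\alpha$-fair for every $\theta$. A library of $N$ such scores *covers the front within $\rho$* if, for every $t\in\mathcal T_\alpha$, one of its scores has a threshold with $t_y(h_\theta)\ge t_y/\rho$ for all $y$. The *price* $\rho_N\ge1$ of the problem is the infimum of the achievable $\rho$.

The question of Xian and Zhao asks for $\rho_1=1$. Our first result gives the worst case for all $L$ and $\alpha$, up to a constant.

**Theorem 1 (All Tolerances).** *Let $L\ge2$ and $\alpha\in[0,1]$. Every class-symmetric problem satisfies*

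$$\rho_1\le\min\{\sqrt L,\,1/\alpha\}.$$

*There is a conditional SP problem with a binary sensitive attribute for which*

$$\rho_1\ge\tfrac1{24}\min\{\sqrt{L-1},\,1/\alpha\}.$$

The second result separates the standard criteria and allows large libraries.

**Theorem 2 (Standard Criteria).** *There are absolute constants $c,C>0$ such that the following holds for all large $L$, all $m\ge2$, all $0\le\alpha\le L^{-4}$ and all $1\le N\le2^L$. Let $L_N=L/\ln(2N)$. The supremum of $\rho_N$ over problems with $L$ classes and $m$ sensitive groups obeys Table 1. The SP and EO lower bounds hold even for attribute-aware problems.*

| Criterion | Lower bound | Upper bound |
|---|---|---|
| SP | $c\min\{m,\sqrt L,L_N\}/\ln^3L$ | $\min\{m,\sqrt L,CL_N\ln L\}$ |
| EO | $c\min\{\sqrt L,L_N\}/\ln^3L$ | $\min\{\sqrt L,CL_N\ln L\}$ |
| Multiclass EOpp | $(L-1)/4$ | $L$ |

*Table 1: The worst-case price of $N$ threshold-invariant scores.*

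Thus for EO, and for SP with many groups, a polylogarithmic price requires $\exp(L/\mathrm{polylog}\,L)$ stored scores. For EOpp, no library improves on random guessing by more than a constant in the worst case. All our lower bounds hold even if only *exactly* fair classifiers need to be covered.

The third result shows that, under exact fairness, post-processing loses nothing to other methods on any distribution.

**Theorem 3 (Instance Optimality).** *Let $\alpha=0$ and $\varepsilon\in(0,1]$. For every SP, EO or EOpp problem, a post-processing of $\Pr(A,Y\mid X)$ gives a $0$-invariant score that covers the front within $(1+\varepsilon)\rho_1$. For finite $\mathcal X$, it is computed by linear programs of total size polynomial in $|\mathcal X|$, $m$ and $(L/\varepsilon)^L$.*

### 1.2 Related Work

**Threshold-Invariant Scores.** Chen and Wu (2020) formulate threshold invariance for two classes, where it amounts to matching score distributions across groups. For binary attribute-aware SP, thresholding the optimal fair regressor (Chzhen et al., 2020; Le Gouic et al., 2020) is optimal for every cost (Gaucher et al., 2023). Divol and Gaucher (2024) show that the attribute-blind analogue depends on a nestedness condition, which can fail. These results concern two classes and do not give approximation rates.

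**Fair Representations.** A representation independent of $A$ (Zemel et al., 2013) makes every downstream classifier satisfy SP. McNamara et al. (2019) study its cost, and Lechner et al. (2021) prove impossibility results when the distribution or the labeling changes. He et al. (2021) show that a most informative independent signal exists for a binary state but need not exist for three states; see also Strack and Yang (2024). So qualitative obstructions were known under exact fairness. We determine the size of the loss, and we allow positive tolerance, where an invariant score can be far from any fair representation (Remark 1).

**Post-Processing.** Omnipredictors for constrained problems (Hu et al., 2023; Globus-Harris et al., 2023) reuse one predictor but solve a new problem for each objective. Zhang et al. (2026) study the multiclass accuracy–fairness frontier, and Sakata and Fukuchi (2026) study post-hoc control of the accuracy–fairness tradeoff. Our concern is a fixed score whose thresholds may be changed freely.

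**Techniques.** The $\sqrt L$ upper bound uses proportional fairness (Nash, 1950), computed by the method of Frank and Wolfe (1956). A related square-root bound is due to Bertsimas et al. (2011). Hiding cardinal information behind a random scale is familiar from the game of googol (Gnedin, 1994). Our SP lower bound draws on random sampling (Clarkson and Shor, 1989) and sample compression (Littlestone and Warmuth, 1986).

## 2 Threshold-Invariant Scores as a Post-Processing

Write $\mathrm{LP}(\lambda)$ for an $\alpha$-fair classifier attaining $\mathrm{OPT}(\lambda)$. It solves the linear program of Xian and Zhao with pointwise risk $\text{const}-\lambda_y\Pr(Y=y\mid X=x)/\Pr(Y=y)$. By averaging, it can be taken to depend on $x$ only through the Bayes predictors of $Y$ and $Z$.

### 2.1 An Algorithm for Class-Symmetric Criteria

The one-hot encoding of an $\alpha$-fair classifier need not be an $\alpha$-invariant score. A threshold can send many outputs to one class, and their disparities then add up. We avoid this by ranking the classes and multiplying the ranks by a random scale. At most scales, a threshold can only select a subset of classes, and the excluded outputs are spread evenly over that subset.

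**Algorithm 1 (ScalePost).** The input is $\varepsilon\in(0,1]$.

1. *Balancing.* Start with the uniformly random classifier $\bar h$. Repeat the following.
   - Set $\lambda_y=1/t_y(\bar h)$, $h'=\mathrm{LP}(\lambda)$ and $\sigma=\lambda\cdot t(h')$.
   - If $\sigma\le(1+\varepsilon)L$, stop.
   - Otherwise, replace $\bar h$ by the mixture $(1-\gamma)\bar h+\gamma h'$, where $\gamma=\varepsilon/(8\sigma)$.
2. *Scoring.* Let $Q=\lceil L^2/\alpha\rceil$, or $Q=1$ if $\alpha=0$. On input $x$, flip a fair coin.
   - On heads, return $L$ independent standard Gumbel variables.
   - On tails, draw $z=\bar h(x)$ and a uniform permutation $\xi$ of $(1,\dots,L)$ with $\xi_z=L$. Draw $J$ uniformly from $\{0,\dots,Q-1\}$. Return $W\xi$, where $W=(1+\ln(3L/\varepsilon))(2L)^J$.

**Lemma 1 (Invariance).** *Suppose the constraints are class-symmetric. Applied to any $\alpha$-fair $\bar h$, Step 2 gives an $\alpha$-invariant score. For every probability vector $p$ with $\min_yp_y\ge\varepsilon/(3L)$,*

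$$t_y(h_{\ln p})=\tfrac12\big(t_y(\bar h)+p_y\big).$$

*Proof.* If $\alpha=0$, the score is a randomized function of $\bar h(X)$, whose law is the same in all compared groups. So assume $\alpha>0$.

Fix $\theta$ and let $g_y=\max_j\theta_j-\theta_y$. Call $W$ *good* if no $g_y$ lies in $[W,LW]$. These intervals are disjoint for different $J$, so $W$ is bad with probability at most $L/Q\le\alpha/L$.

Condition on tails and a good $W$. Let $B=\{y:g_y<W\}$ and $b=|B|$. Every class outside $B$ loses to a class with the largest threshold. Inside $B$, thresholds differ by less than $W$, so the largest $\xi_y$ wins. The output is therefore $z$ if $z\in B$, and is uniform on $B$ otherwise.

If $\bar h$ has output law $q$ in some group, then $y\in B$ is output in that group with probability

$$\frac1b+\Big(1-\frac1b\Big)q_y-\frac1b\sum_{j\in B\setminus\{y\}}q_j .$$

This differs between compared groups by at most $2(1-1/L)\alpha$. Heads contributes no disparity. The total disparity is thus at most $(1-1/L)\alpha+\alpha/(2L)\le\alpha$.

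For $\theta=\ln p$, every $g_y$ is below $W$, so tails outputs $\bar h(x)$. Heads outputs $y$ with probability $p_y$, by the Gumbel-max identity. ∎

**Proposition 1 (Coverage).** *For class-symmetric constraints, Algorithm 1 makes at most $1+32L\ln L/\varepsilon^2$ calls to $\mathrm{LP}$. Its score covers the front within $(1+\varepsilon)\sqrt L$.*

*Proof.* The potential $\sum_y\ln t_y(\bar h)$ starts at $-L\ln L$ and is never positive. An update adds $\sum_y\ln(1+u_y)$ to it, where $u_y=\gamma(\lambda_yt_y(h')-1)\ge-1/2$. We have

$$\sum_yu_y=\gamma(\sigma-L)\ge\frac{\varepsilon^2}{16},\qquad \sum_yu_y^2\le\gamma^2(\sigma^2+L)\le\frac{\varepsilon^2}{32}.$$

Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, each update gains at least $\varepsilon^2/32$. This bounds the number of calls.

The final $\bar h$ is a mixture of $\alpha$-fair classifiers, so it is $\alpha$-fair. Write $\bar t=t(\bar h)$. The stopping rule says that

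$$\sum_yt_y/\bar t_y\le(1+\varepsilon)L\quad\text{for all }t\in\mathcal T_\alpha.\tag{1}$$

Given $t\in\mathcal T_\alpha$, take $p_y$ proportional to $t_y/\bar t_y+\varepsilon$. The normalizing constant is at most $(1+2\varepsilon)L$, so Lemma 1 applies. By the AM–GM inequality and $t_y\le1$,

$$t_y(h_{\ln p})\ge\sqrt{\bar t_yp_y}\ge\sqrt{\frac{t_y}{(1+2\varepsilon)L}}\ge\frac{t_y}{(1+\varepsilon)\sqrt L}.\qquad∎$$

Step 2 uses no data. Any finite-sample fairness guarantee for $\bar h$ therefore carries over to all thresholds of the score.

### 2.2 Exact Fairness and Fair Representations

A *representation* is a randomized function $R$ of $X$. Let $U_R(\lambda)$ be the largest value of $\lambda\cdot t(h)$ over classifiers that see only $R$. We call $R$ *fair* if $R\perp A$ in the case of SP, and if $R\perp A\mid Y$ in the case of EO or EOpp. Every score computed from a fair representation is $0$-invariant. The converse is a standard identification argument for random utility models.

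**Lemma 2 (Identification).** *If $S$ is $0$-invariant for SP, EO or EOpp, then $R=(S_j-S_1)_{j\in[L]}$ is a fair representation.*

*Proof.* Fix $y$. As $\theta$ varies, the events $\{h_\theta=y\}$ are the lower orthants of the vector $(S_j-S_y)_{j\ne y}$, with strict inequalities for $j<y$. Their probabilities determine the law of this vector, and hence the law of $R$. For SP, apply this given $A=a$. For EO and EOpp, apply it given $A=a$ and $Y=y$. ∎

The next lemma turns a guarantee for each class weighting into coverage of the front by thresholds.

**Lemma 3 (From Weights to Thresholds).** *Let $R$ take finitely many values and let $\delta\in(0,1/2)$. There is a score computed from $R$ with the following property. If $t\ge0$ satisfies $\lambda\cdot t\le U_R(\lambda)$ for all $\lambda\ge0$, then $t(h_\theta)\ge(1-2\delta)t$ for some $\theta$.*

Appendix A proves this lemma and Theorem 3. It also proves the following bounds, which together with Proposition 1 give all the upper bounds in Theorems 1 and 2.

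**Proposition 2 (Further Upper Bounds).**

1. *Every problem has $\rho_1\le\min\{L,1/\alpha\}$.*
2. *Every SP problem has $\rho_1\le m$.*
3. *Every class-symmetric problem has $\rho_N\le8L/s$ whenever $s\in[L]$ and $N\ge L^{3s}$.*

**Remark 1 (Positive Tolerance).** Lemma 2 is unstable. Let $Y$ be uniform on $\{0,1\}^2$, let $A$ be independent and uniform on $\{1,2\}$, and let $X=(A,Y_A)$. Under SP, one exactly fair classifier is perfect on the classes $\{00,11\}$, and another is perfect on $\{01,10\}$.

No fair representation comes close to supporting both. With $p_a=\Pr(Y_a=1\mid R,A=a)$, the best total TPRs on the two pairs are $1+\mathbb E|p_1+p_2-1|$ and $1+\mathbb E|p_1-p_2|$. These sum to at most $3$, rather than $4$.

Yet the score $S_y=\mathbf 1[y_A=Y_A]+G\,\mathbf 1[y_1=y_2]$, with $G$ uniform on $[0,2/\alpha]$, reaches both classifiers. It is $\alpha$-invariant for any $\alpha>0$: outside an interval of length $2$, the value of $G$ alone decides which pair wins. Lower bounds for representations therefore do not imply lower bounds for scores.

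## 3 A Lower Bound for Every Tolerance

We use two standard facts.

- **(F1)** A sum $V$ of independent indicators satisfies $\mathbb Ee^V\le e^{(e-1)\mathbb EV}$. Hence $\Pr(V>2\mathbb EV+v)\le e^{-v}$.
- **(F2)** Any $H$ affine functions on $\mathbb R^j$ have at most $(2H+1)^j$ sign patterns in $\{-,0,+\}^H$.

We construct many sets of classes such that a fair classifier doing well on one set must reveal a corresponding coordinate of the input. A score has too few dimensions to reveal all of these coordinates.

*Proof of the lower bound in Theorem 1.* Let $u=\min\{\sqrt{L-1},1/\alpha\}$. We may assume $u>24$. Choose a prime $q\in(u/2,u]$, so that $q\ge13$, $q^2<L$ and $\alpha q\le1$.

**The distribution.** Identify $q^2$ of the classes with $\mathbb F_q^2$. Let $\mathcal M$ be the family of graphs of polynomials of degree at most $3$. It contains $q^4$ sets of size $q$, and any two share at most three classes.

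An input $x=(x_M)_{M\in\mathcal M}$ selects one element $x_M\in M$ from each set. The label is uniform. Given $Y=y$, the coordinates of $X$ are independent, with $X_M=y$ if $y\in M$ and $X_M$ uniform on $M$ otherwise. Some class lies outside $\mathbb F_q^2$, so the law $P_X$ has full support.

**The constraints.** Consider the polytope of pairs $(\nu,\nu')$ of input distributions with the same one-coordinate marginals. Let $(\nu_i,\nu_i')$ be its vertices, and take $\eta>0$ small. Given $X=x$, assign the individual to stratum $i$ with $A=1$ with probability $\eta\nu_i(x)/P_X(x)$, and to stratum $i$ with $A=2$ with probability $\eta\nu_i'(x)/P_X(x)$. The remaining mass forms one further stratum, in which $A$ is a fair coin.

Write $\pi_y(x)=\Pr(h(x)=y)$. Conditional SP now says exactly that

$$|\mathbb E_\nu\pi_y-\mathbb E_{\nu'}\pi_y|\le\alpha\quad\text{for all $y$ and all $\nu,\nu'$ with equal marginals.}\tag{2}$$

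For each $M$, the classifier $x\mapsto x_M$ is exactly fair and has TPR $1$ on every class of $M$.

**Accuracy on $M$ reveals $x_M$.** We claim that every $\alpha$-fair $h$ satisfies

$$\sum_{y\in M}t_y(h)\le9+q\Pr(h(X')=X'_M),\tag{3}$$

where $X'$ is a uniformly random input.

Call a function *additive* if it is a sum of functions of single coordinates. A signed measure of $\ell_1$ norm $1$ that annihilates all additive functions has the form $(\nu-\nu')/2$, with $\nu,\nu'$ as in (2). By $\ell_1$–$\ell_\infty$ duality, $\pi_y$ is within $\alpha/2$ of an additive function in the supremum norm. So there is an additive $F_y$ with $\pi_y\le F_y\le\pi_y+\alpha$.

The minimum of an additive function is the sum of the minima of its terms. Since $F_y\ge0$, we can write $F_y(x)=\sum_{M'}\phi_{y,M'}(x_{M'})$ with every $\phi_{y,M'}\ge0$. Set $w_{M'}=\max_{z\in M'}\sum_{y\in M}\phi_{y,M'}(z)$. Then

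$$\sum_{M'}w_{M'}=\max_x\sum_{y\in M}F_y(x)\le1+\alpha q\le2 .$$

Consider the contribution of a coordinate $M'\ne M$ to $\sum_{y\in M}\mathbb E[F_y(X)\mid Y=y]$. The classes in $M\cap M'$ contribute at most $3w_{M'}$. The other classes all make $X_{M'}$ uniform, so together they contribute at most $w_{M'}$. Hence

$$\sum_{y\in M}t_y(h)\le8+\sum_{y\in M}\phi_{y,M}(y).$$

On the other hand,

$$\Pr(h(X')=X'_M)\ge\mathbb E\,F_{X'_M}(X')-\alpha\ge\frac1q\sum_{y\in M}\phi_{y,M}(y)-\alpha .$$

These two inequalities give (3).

**A score cannot reveal every coordinate.** Fix an $\alpha$-invariant score and a threshold $\theta^M$ for each $M$. To bound the TPRs on $M$, we may take $\theta^M=-\infty$ outside $M$.

The vector of winners under these $q^4$ thresholds is determined by the signs of at most $q^4\binom q2$ affine functions of $q^2$ score coordinates. By (F2), it takes at most $q^{6q^2}$ values. Each fixed value agrees with $X'$ in a $\mathrm{Bin}(q^4,1/q)$ number of coordinates. By (F1) and Jensen's inequality, the expected maximum number of agreements is at most

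$$(e-1)q^3+6q^2\ln q\le3q^3 .$$

So some $M$ has $\Pr(h_{\theta^M}(X')=X'_M)\le3/q$, and (3) bounds its total TPR by $12$.

The thresholds were arbitrary. Hence there is an $M$ on which every threshold has average TPR at most $12/q$, while a fair classifier has TPR $1$. This gives $\rho_1\ge q/12\ge u/24$. ∎

## 4 Lower Bounds for the Standard Criteria

### 4.1 Statistical Parity

The proof above relies on a very large number of constraints, which make every fair classifier nearly additive. Attribute-aware SP has no such rigidity. Here we use the fairness of the score at thresholds other than the ones being deployed. Throughout, $\ell=\ln L$.

**Proposition 3 (Few Accurate Classes).** *There is an absolute constant $C_1$ such that the following holds for all large $L$. Let $2\le m\le L$, and let $n$ be an integer with $\sqrt L\le n\le L/(24\ell)$. There is an attribute-aware SP problem with $L$ classes and $m$ groups such that, for every library of $N$ scores that are $L^{-4}$-invariant, some set $M$ of at least $n/400$ classes has both of these properties:*

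1. *An exactly fair classifier has average TPR at least $0.9$ over $M$.*
2. *For every score in the library, every $\theta$ and every $\tau>0$,*

$$\#\{y\in M:t_y(h_\theta)>\tau\}\le C_1\Big[\frac{\ell^3}\tau\Big(\frac nm+\frac{n^2}L\Big)+\ln N\Big].\tag{4}$$

The proof is in Appendix B. It samples a few *anchor* classes from those on which a threshold does well. Invariance implies that the list of classes beating the anchors is informative about only a small set of classes. There are few essentially different anchors, so a random $M$ has small intersection with all of these sets.

*Proof of the SP lower bound in Theorem 2.* First suppose $m\le L$, and take $n=\lceil\max\{\sqrt L,1000C_1\ln N\}\rceil$. If $n>L/(24\ell)$, then $L_N=O(\ell)$ and the claimed bound is below $1$ for small $c$.

Otherwise, apply Proposition 3. Its fair classifier has TPR at least $1/2$ on a set $M_0\subseteq M$ of size at least $0.8|M|\ge n/500$. Suppose the library covers the front within $\rho$. Then

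$$\text{some threshold of the library has TPR above }1/(3\rho)\text{ on all of }M_0.\tag{5}$$

By (4), this implies $n/1000\le3C_1\rho\,\ell^3(n/m+n^2/L)$. Rearranging gives $\rho\ge c\min\{m,\sqrt L,L_N\}/\ell^3$.

If $m>L$, start from the problem with $L$ groups. Add $m-L$ groups of total probability $1/L$, each with a single input and a uniform label. Exactly fair classifiers extend to the new groups by drawing from their common output law. Invariant scores restrict to invariant scores, and TPRs change by at most $1/L$. So (5) still holds if $\rho\le\sqrt L$, and otherwise there is nothing to prove. ∎

### 4.2 Equalized Odds

Attribute-aware EO with two groups can simulate any class-symmetric constraints, at the cost of extra classes.

**Lemma 4 (Embedding).** *Consider a class-symmetric problem with $L_1$ classes whose distinct group families $\mathcal I$ have total size $K$. For any $L\ge L_1+K$ and $m\ge2$, there is an attribute-aware EO problem with $L$ classes and $m$ groups such that:*

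1. *Every exactly fair classifier for the original problem extends to an exactly fair one with the same TPRs on the original classes.*
2. *Every $\alpha$-invariant score for the EO problem yields a $2\alpha$-invariant score for the original problem. Any TPRs reached by the former on the original classes are reached by the latter, up to a loss of $\alpha$.*

*Proof.* Add a class $(\mathcal I,k)$ for each family $\mathcal I$ and each $k\in\mathcal I$, then pad with further classes. Let $A$ and $Y$ be independent and uniform, and include $A$ in the input.

In group $1$, an original class keeps its input law. The class $(\mathcal I,k)$ has the original law of $X$ given $Z_k=1$, and padding classes have the law $P_X$. In every other group, the input reveals the label, except that for the class $(\mathcal I,k)$ it reveals only $\mathcal I$.

For part 1, run the given classifier in group $1$. In the other groups, draw from its output law for the revealed label. Exact fairness makes this law the same for all classes $(\mathcal I,k)$ with a common $\mathcal I$, so the rule is well defined.

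For part 2, restrict the score to group $1$ and to the original classes. This corresponds to setting the other thresholds to $-\infty$. In group $2$, the classes $(\mathcal I,k)$ and $(\mathcal I,k')$ have identical output laws. So in group $1$ their output probabilities differ by at most $2\alpha$. Finally, each TPR in group $1$ is within $\alpha$ of the overall TPR. ∎

*Proof of the EO lower bound in Theorem 2.* Embed the SP problem of Section 4.1 with $L_1=\lceil L/2\rceil$ classes and $\lfloor L/2\rfloor$ groups. We have $2\alpha\le L_1^{-4}$, so Proposition 3 applies to the restricted library. If $\rho\le\sqrt L$, then $1/(2\rho)-\alpha>1/(3\rho)$. Thus (5) holds, and the bound follows as before. ∎

Embedding the problem of Section 3 instead shows that, for each fixed $\alpha>0$ and all sufficiently large $L$, the worst-case price $\rho_1$ of two-group attribute-aware EO is $\Theta(1/\alpha)$.

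### 4.3 Equal Opportunity

Here a single point of $\mathcal T_0$ is out of reach of every invariant score, so the size of the library is irrelevant.

*Proof of the EOpp lower bound in Theorem 2.* Let $n=L-1\ge2$, $\mathcal X=[L]$ and $\kappa\in(0,1)$. Let $A$ and $Y$ be independent and uniform. If $Y=L$, set $X=L$. If $Y=y\le n$, set $X=y$ with probability $1-\kappa$. With the remaining probability, $X$ is uniform on $[n]\setminus\{y\}$ in group $1$, and $X=L$ in all other groups. The classifier $h(x)=x$ is exactly fair and has TPR $1-\kappa$ on $[n]$.

Take any $\alpha$-invariant score and any threshold. To bound the TPRs on $[n]$, we may set $\theta_L=-\infty$, so that all outputs lie in $[n]$. Let $D=\sum_{y\le n}\Pr(h_\theta(y)=y)$. The total TPRs on $[n]$ in groups $1$ and $2$ are, respectively,

$$(1-\kappa)D+\kappa\,\frac{n-D}{n-1}\qquad\text{and}\qquad(1-\kappa)D+\kappa .$$

These differ by at most $n\alpha$, so $D\le1+n(n-1)\alpha/\kappa$. The overall total TPR on $[n]$ is then at most $(1-\kappa)D+\kappa+n\alpha\le1+n^2\alpha/\kappa$. Hence, for every $N$,

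$$\rho_N\ge\frac{(1-\kappa)\,n}{1+n^2\alpha/\kappa}.$$

Taking $\kappa=1/2$ gives $\rho_N\ge(L-1)/4$ whenever $\alpha\le1/(2L^2)$. ∎

At $\alpha=0$, letting $\kappa\to0$ gives the bound $L-1$, which is already $2$ for three classes.

An attribute-aware example also exists at $\alpha=0$. Let group $1$ observe $\lceil Y/2\rceil$ and group $2$ observe $\lfloor Y/2\rfloor$. TPR $1/2$ is achievable for every class in both groups. By Lemma 2, the representation underlying an invariant score has the same law for consecutive labels, so it is independent of $Y$. Its TPRs therefore sum to $1$, and $\rho_N\ge L/2$.

## 5 Conclusion and Limitations

Optimal threshold-invariant fair scores do not exist in general, and fair representation learning does not provide them. Post-processing attains the best worst-case factor, up to constants or logarithms. Under exact fairness for the standard criteria, it approaches the best factor on each distribution. For the hardest problems, neither one score nor a subexponential library can replace re-solving the fairness problem at each operating point.

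**Remaining Gaps.** The SP and EO bounds in Theorem 2 are asymptotic and are tight only up to logarithms. We do not determine the price of each standard criterion at all intermediate tolerances, nor that of attribute-aware EOpp when $\alpha>0$.

**Practical Use.** The lower bounds concern worst-case distributions, and the price on a given dataset may be much smaller. The program of Theorem 3 measures it at $\alpha=0$, but has size exponential in $L$. The scores of Algorithm 1 have a very large dynamic range, although the exponent $J$ needs only $O(\log(L/\alpha))$ bits.

## A Omitted Proofs for Section 2

Let $\Delta$ be the probability simplex on $[L]$. Constant classifiers show that $U_R(\lambda)$ and $\mathrm{OPT}(\lambda)$ are at least $\|\lambda\|_\infty$, hence at least $1/L$ on $\Delta$. Both functions are $1$-Lipschitz in the $\ell_1$ norm.

*Proof of Lemma 3.* Let $p_y(r)=\Pr(R=r\mid Y=y)$ and $\bar p=\frac1L\sum_yp_y$, and discard values with $\bar p(r)=0$. Define

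$$S_y=\ln\big(p_y(R)+\delta\bar p(R)\big)+\xi_y,$$

where the $\xi_y$ are independent and uniform on $[0,\delta]$. For $\lambda\in\Delta$, the class $y$ chosen at threshold $\ln\lambda$ satisfies

$$\lambda_yp_y(R)\ge e^{-\delta}\max_j\lambda_jp_j(R)-\delta\|\lambda\|_\infty\,\bar p(R).$$

Summing over the values of $R$ gives

$$\lambda\cdot t(h_{\ln\lambda})\ge(1-2\delta)U_R(\lambda)\ge(1-2\delta)\,\lambda\cdot t.\tag{6}$$

The maximizer of $\lambda_ye^{S_y}$ is almost surely unique, so $t(h_{\ln\lambda})$ is continuous on $\Delta$. Thus the sets $\Delta_y=\{\lambda\in\Delta:t_y(h_{\ln\lambda})\ge(1-2\delta)t_y\}$ are closed. By (6), every $\lambda$ belongs to some $\Delta_y$ with $\lambda_y>0$. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed sets with this property have a common point $\lambda$. Take $\theta=\ln\lambda$. ∎

**Rounding.** Let $\mathcal V$ be a $\delta$-net of $\Delta$ in the $\ell_1$ norm, of size at most $(3/\delta)^L$. For a representation $R$, let $f(R)\in\Delta$ be the posterior of $Y$ under a uniform class prior. Under that prior,

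$$U_R(\lambda)=L\,\mathbb E\max_y\lambda_yf_y(R).$$

Let $R'$ be the point of $\mathcal V$ nearest to $f(R)$, and let $y(v,\lambda)=\arg\max_y\lambda_yv_y$. The classifier $y(R',\lambda)$ has weighted TPR at least

$$U_R(\lambda)-L\delta\|\lambda\|_\infty\ge(1-L\delta)\,U_R(\lambda).\tag{7}$$

*Proof of Theorem 3.* Set $\delta=\varepsilon/(10L)$, and compute $\mathrm{OPT}(\lambda)$ for each $\lambda\in\mathcal V$. Maximize $\gamma$ over fair representations $\pi(x,v)$ with values in $\mathcal V$, subject to

$$\sum_{v\in\mathcal V}\lambda_{y(v,\lambda)}\,\mathbb E[\pi(X,v)\mid Y=y(v,\lambda)]\ge\gamma\,\mathrm{OPT}(\lambda)\quad\text{for all }\lambda\in\mathcal V.$$

This is a linear program. Averaging $\pi$ over inputs with the same $\Pr(A,Y\mid X)$ preserves every constraint, so it has a solution that is a post-processing.

Suppose some $0$-invariant score covers the front within $\rho$. The fair representation $R$ of Lemma 2 determines all its threshold classifiers, so $U_R\ge\mathrm{OPT}/\rho$. By (7), its rounding is feasible with $\gamma=(1-L\delta)/\rho$. The optimal value is therefore at least $(1-L\delta)/\rho_1$.

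Let $R^*$ be an optimal solution. Passing from $\lambda\in\Delta$ to the nearest point of $\mathcal V$ and back gives

$$U_{R^*}(\lambda)\ge(1-L\delta)^3\,\mathrm{OPT}(\lambda)/\rho_1 .$$

Apply Lemma 3 to $R^*$, and note that $(1-2\delta)(1-L\delta)^3\ge1/(1+\varepsilon)$. ∎

*Proof of Proposition 2.* Let $R'$ be the rounding of $X$ itself. By (7), $U_{R'}\ge(1-L\delta)\,\mathrm{OPT}$.

*Part 1.* Independent Gumbel scores give TPR $1/L$ to every class at $\theta=0$, so $\rho_1\le L$. For the other bound, return the score of Lemma 3 for $R'$ with probability $\alpha$, and return the zero vector otherwise. This score is $\alpha$-invariant. Letting $\delta\to0$ gives $\rho_1\le1/\alpha$.

*Part 2.* Consider the cone of vectors $w\ge0$ for which $\sum_vw_v\Pr(R'=v\mid A=a)$ does not depend on $a$. It is cut out of the orthant by $m-1$ equations, so its extreme rays have at most $m$ nonzero entries. Write the all-ones vector as a finite sum $\sum_iw^i$ of vectors on such rays.

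Given $R'=v$, set $R=i$ with probability $w^i_v$. Then $R$ is fair, and

$$U_R(\lambda)\ge\sum_i\max_v\Big(w^i_v\max_y\lambda_y\Pr(R'=v\mid Y=y)\Big)\ge\frac{U_{R'}(\lambda)}m .$$

Apply Lemma 3 and let $\delta\to0$.

*Part 3.* Take $\bar h$ from Algorithm 1 with $\varepsilon=1$. Applying (1) to constant classifiers gives $\bar t_y\ge1/(2L)$.

There are at most $(L^2+1)^s\le L^{3s}$ vectors $v\in\{0,\frac1L,\dots,1\}^L$ with at most $s$ nonzero entries. For each one that is dominated by the TPRs of an $\alpha$-fair classifier $h_v$, store the score of Lemma 1 for the equal mixture of $\bar h$ and $h_v$. At $\theta=0$, its TPRs are at least $(\bar t+v)/4$.

Given $t\in\mathcal T_\alpha$, let $H=\{y:t_y>(2L/s)\bar t_y\}$. By (1), $|H|\le s$. On $H$ we also have $t_y>1/L$. Let $v$ round $t$ down on $H$ and vanish elsewhere, so that $v_y\ge t_y/2$ on $H$. Then $(\bar t+v)/4\ge st/(8L)$. ∎

## B Proofs for Section 4.1

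This appendix proves Proposition 3. We assume throughout that $L$ is large.

### B.1 The Distribution

Give each class $y$ a codeword $c_y\in[n]^m$. Let $Y$ and $A$ be independent and uniform, and let $X=(A,c_Y(A))$. There are $mn\le L^2$ inputs. For an input $x=(a,u)$ and a set $\Lambda\subseteq[L]$, define

$$\Gamma_x=\{y:c_y(a)=u\},\qquad D_x(\Lambda)=|\Lambda\cap\Gamma_x|,\qquad b(\Lambda)=\frac{4|\Lambda|}n+6\ell .$$

**Lemma 5 (Codewords).** *The codewords can be chosen so that, for all $x$ and $\Lambda$,*

$$\frac L{2n}\le|\Gamma_x|\le\frac{2L}n,\qquad\sum_{x:\,D_x(\Lambda)>b(\Lambda)}D_x(\Lambda)\le6\ell|\Lambda| .$$

*Proof.* Choose all symbols independently and uniformly. Since $L/n\ge24\ell$, Chernoff and union bounds give the first claim with probability $1-o(1)$.

For a set $T$ of inputs, $\sum_{x\in T}D_x(\Lambda)$ is a sum of independent indicators with mean $|\Lambda||T|/n$. By (F1), the inequality

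$$\sum_{x\in T}D_x(\Lambda)\le\frac{2|\Lambda||T|}n+3\ell(|\Lambda|+|T|)=\frac{|T|\,b(\Lambda)}2+3\ell|\Lambda|$$

fails with probability at most $L^{-3(|\Lambda|+|T|)}$. These probabilities sum to $o(1)$ over nonempty $\Lambda$ and $T$. Take $T=\{x:D_x(\Lambda)>b(\Lambda)\}$. Then $|T|b(\Lambda)/2$ is at most half of the left side, which gives the second claim. ∎

Fix such codewords. Every input of group $a$ has probability between $1/(2n)$ and $2/n$ given $A=a$.

### B.2 Nearly Fair Lists Are Uninformative

Invariance controls the probability that a list of classes misses a given set. It does not control the law of the list in total variation. The next lemma shows that the weaker control is enough.

**Lemma 6 (Lists).** *Let $\Lambda\subseteq[L]$ be a randomized function of $X$. Suppose that, for every $B\subseteq[L]$, the probabilities $\Pr(\Lambda\cap B=\emptyset\mid A=a)$ differ across $a$ by at most $3L^{-3}$. Then, for an absolute constant $C_0$,*

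$$\sum_y\Pr(y\in\Lambda\mid Y=y)\le C_0\ell^2\Big[\Big(1+\frac nm\Big)\mathbb E|\Lambda|+n\ell\Big].$$

*Proof.* Write $\mathbb E_x$ for expectation given $X=x$. The left side equals $\frac1m\sum_x\mathbb E_xD_x$. We bound $D_x$ using a function whose expectation is nearly the same in all groups. Let $d=\lceil\log_2L\rceil$ and

$$F_x(\Lambda)=\sum_r r\Big[\big(1-e^{-D_x/r}\big)e^{-b/r}\Big]^d,$$

where $r$ ranges over the powers of two in $[1,L]$. It has three properties.

**(a) $D_x\le2d^2b+11dF_x$.** Suppose $D_x>2d^2b$, and choose the power of two $r\in(D_x/(2d),D_x/d]$. It lies in $[1,L]$. We have $(1-e^{-D_x/r})^d\ge(1-e^{-d})^d\ge1/2$ and $db/r\le1$. So $F_x\ge r/(2e)\ge D_x/(11d)$.

**(b) $\sum_xF_x\le24\ell|\Lambda|+2mn/L$.** We always have $F_x\le\sum_rr\min\{1,(D_x/r)^2\}\le4D_x$. If $D_x\le b$, each bracket is at most $1/4$, so $F_x\le2L\cdot4^{-d}\le2/L$. Now apply Lemma 5.

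**(c) $\mathbb E[F_x\mid A=a]\le\mathbb EF_x+12/L$ for every $a$.** Expand $(1-e^{-D_x/r})^d$ by the binomial theorem. This writes $F_x$ as a linear combination of functions $\prod_{y\in\Lambda}w_y$ with $w\in[0,1]^L$. The absolute values of the coefficients sum to at most $2L\cdot2^d\le4L^2$.

Each such product is the probability that $\Lambda$ misses a random set containing each $y$ independently with probability $1-w_y$. By hypothesis, its expectation varies across groups by at most $3L^{-3}$. This proves (c).

Since $F_x\ge0$, an input $x$ of group $a$ satisfies $\mathbb E_xF_x\le2n\,\mathbb E[F_x\mid A=a]$. By (b), (c) and $n\le L$,

$$\frac1m\sum_x\mathbb E_xF_x\le\frac{2n}m\Big(24\ell\,\mathbb E|\Lambda|+\frac{14mn}L\Big)\le48\,\frac nm\,\ell\,\mathbb E|\Lambda|+28n .$$

Since $\Pr(X=x)\ge1/(2mn)$, we also have $\frac1m\sum_x\mathbb E_xb\le8\,\mathbb E|\Lambda|+6n\ell$. Substituting both bounds into (a) proves the lemma. ∎

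### B.3 Anchors

Fix a library of $N$ scores that are $L^{-4}$-invariant.

**Finite Support.** For each $y$, the sets of score vectors on which $h_\theta$ outputs $y$ are orthants in $L-1$ coordinates. They have VC dimension at most $L$. By the VC theorem, $L^{10}$ independent draws of $S(x)$ approximate all their probabilities, for all $y$, within $O(L^{-4.5})\le L^{-4}$ with positive probability.

For every score and every input, replace the law of $S(x)$ by such an empirical law. Each new score is $3L^{-4}$-invariant and takes values in a set $\Omega$ of at most $L^{12}$ vectors. Its TPRs differ from the old ones by at most $L^{-4}$.

It suffices to prove (4) for the new scores and for $\tau\in\{\frac1L,\frac2L,\dots,1\}$, and then double the constant. Indeed, (4) is trivial for $\tau<4/L$ and for $\tau\ge1$. For any other $\tau$, the interval $[\tau/2,\tau-L^{-4}]$ contains a grid value.

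**Counting Anchors.** Fix one score. An *anchor of size $j\ge1$* consists of a set $J$ of $j$ classes and a vector $\vartheta\in\mathbb R^J$. For $y\notin J$, define the margin

$$\mu_y(s)=s_y-\max_{z\in J}(s_z+\vartheta_z),\qquad s\in\Omega .$$

Call two anchors with the same $J$ *equivalent* if, for every $y\notin J$, their margins induce the same weak ordering of $\Omega$. The equivalence class is determined by the signs of

$$(s_y-s_z-\vartheta_z)-(s'_y-s'_{z'}-\vartheta_{z'}),\qquad s,s'\in\Omega,\quad y\notin J,\quad z,z'\in J .$$

These are at most $L^{27}$ affine functions of $\vartheta$. By (F2), and counting the choices of $J$, there are at most $L^{29j}$ equivalence classes of size $j$.

For $y\notin J$, let $E_y$ be the largest set of the form $\{s\in\Omega:\mu_y(s)>u\}$ with $\Pr(S(X)\in E_y)\le4/j$. Define

$$G=\{y\notin J:\Pr(S(X)\in E_y\mid Y=y)>\tau\}.$$

The set $G$ depends only on the score, the equivalence class and $\tau$. So across the library and the grid, anchors of size $j$ give at most $NL^{30j}$ sets $G$.

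**Lemma 7 (Anchors Serve Few Classes).** *If $\tau j\ge8C_0\ell^2(1+n/m)$, then $|G|\le2C_0\ell^3n/\tau$.*

*Proof.* Let $\Lambda=\{y\in G:S(X)\in E_y\}$. Write $E_y=\{\mu_y>u_y\}$, with $u_y$ chosen so that no $s\in\Omega$ gives equality.

For $B\subseteq[L]$, consider the threshold that equals $\vartheta$ on $J$, equals $-u_y$ at each $y\in B\cap G$, and is $-\infty$ elsewhere. Its output lies in $B\cap G$ exactly when $\Lambda$ meets $B$. By invariance, the probability of this event varies across groups by at most $L\cdot3L^{-4}$.

Thus Lemma 6 applies. Since $\mathbb E|\Lambda|\le4|G|/j$,

$$\tau|G|\le C_0\ell^2\Big[\Big(1+\frac nm\Big)\frac{4|G|}j+n\ell\Big]\le\frac{\tau|G|}2+C_0\ell^3n.\qquad∎$$

### B.4 Proof of Proposition 3

**Choosing $M$.** Include each class in $M$ independently with probability $p=n/(200L)$. The following three events hold together with positive probability.

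- We have $n/400\le|M|\le n/100$. This fails with probability $o(1)$.
- The quantity $\chi=\frac1m\sum_x\binom{|M\cap\Gamma_x|}2$ is at most $pL/20$. Lemma 5 gives $\mathbb E\chi\le p^2L^2/n=pL/200$, so this fails with probability at most $1/10$.
- Every set $G$ arising from an anchor of any size $j$ satisfies
$$|M\cap G|\le2p|G|+\ln N+32j\ell .\tag{8}$$
By (F1), this fails with probability at most $\sum_{j\ge1}L^{-2j}=o(1)$.

Fix such an $M$. The first two events give $\chi\le|M|/10$.

**Part 1.** Assign every input $x$ with $M\cap\Gamma_x\ne\emptyset$ to some class in $M\cap\Gamma_x$. In each group, a class receives at most one input, whose mass is at most $2/n\le1/|M|$. Randomize on the remaining inputs so that every class of $M$ has output rate exactly $1/|M|$ in every group.

This classifier is exactly fair. Since $\mathbf 1[i\ge1]\ge i-\binom i2$ for integers $i\ge0$, its total TPR on $M$ is at least

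$$\frac1m\,\#\{x:M\cap\Gamma_x\ne\emptyset\}\ge|M|-\chi\ge0.9|M| .$$

**Part 2.** Fix a score, a threshold $\theta$ and a grid value $\tau$. Let $K=\{y\in M:t_y(h_\theta)>\tau\}$ and $k=|K|$. The threshold is finite on $K$. Since $\Omega$ is finite, we may perturb $\theta$ to remove all ties among classes with finite thresholds, without changing $h_\theta$.

If $k<128\ell$, then (4) holds. Otherwise, set $j=\lfloor k/(128\ell)\rfloor\ge1$, so that $k\le256j\ell$.

Let $J$ be a uniformly random subset of $K$ of size $j$. Say that $y\in K\setminus J$ *beats $J$* at $s$ if $s_y+\theta_y>\max_{z\in J}(s_z+\theta_z)$. For each fixed $s$, the expected number of such classes is $(k-j)/(j+1)\le k/j$. So some $J$ satisfies

$$\sum_{y\in K\setminus J}\Pr(y\text{ beats }J\text{ at }S(X))\le k/j .$$

At most $k/4$ of these probabilities exceed $4/j$.

Consider the anchor $(J,\theta|_J)$ and its set $G$. Take any $y\in K\setminus J$ whose probability above is at most $4/j$. The event that $y$ beats $J$ is a superlevel set of $\mu_y$, so it is contained in $E_y$. It also contains the event $\{h_\theta=y\}$. Hence

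$$\Pr(S(X)\in E_y\mid Y=y)\ge t_y(h_\theta)>\tau,$$

which means that $y\in G$. It follows that $|M\cap G|\ge k-j-k/4\ge k/2$.

If $\tau j<8C_0\ell^2(1+n/m)$, then

$$k\le256j\ell\le\frac{2048\,C_0\ell^3}\tau\Big(1+\frac nm\Big).$$

Otherwise, Lemma 7 and (8) give

$$\frac k2\le\frac{C_0\ell^3n^2}{50L\tau}+\ln N+\frac k4 .$$

Since $n^2/L\ge1$, both cases yield (4). ∎
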